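# The Kullback–Leibler Distance from a Kernel Estimate on an Interval: a Counterexample and a Short Proof of a Corrected Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of D'Amico (2003) asserts a normal limit for the Kullback–Leibler distance between a kernel density estimate and a fitted parametric density. This paper shows that the theorem is false as printed, for every admissible kernel, and gives a short proof of a corrected version. The statistic, defined as an integral, is unchanged. Its centering and scale are corrected. The result holds for i.i.d. data with a smooth positive density on a compact interval, a regular and possibly misspecified model, a bounded symmetric kernel with finite variance, and all bandwidths with $h\to0$ and $nh\to\infty$. The proof uses no limit theorem for U-statistics or martingales and no uniform convergence rate for the density estimate. Under further boundary, kernel and bandwidth conditions, the leave-one-out version of the statistic has the printed centering and rate, with a different variance.

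## 1 Introduction

> "Since all models are wrong the scientist must be alert to what is importantly wrong." (Box, 1976)

D'Amico (2003) fits competing parametric densities by minimizing their Kullback–Leibler distance $\widehat{KI}$ from a kernel estimate. She then weights the models using the limiting distribution of that distance. The method rests on her Theorem 3, which states that if $nh^5\to0$, then

$$nh^{1/2}\Big(\widehat{KI}+\tfrac12\widehat{KI}_{12}+\widehat{KI}_{22}\Big)\to^d N(0,\sigma^2),\qquad \sigma^2=2\int K^2-2\int (K*K)^2. \tag{1}$$

The two correction terms are defined in Section 2.

Statement (1) cannot be proved, because a change in the unit of measurement contradicts it (Theorem A). With the ordinary kernel estimate, its centering and rate can fail too. What survives is asymptotic normality. Theorem B proves this for the same statistic, with the correct centering and scale. It uses the source's assumptions, with the support taken to be an interval and the parametric regularity condition put in its standard form. It does not need $nh^5\to0$, or the source's assumptions on tail effects and on the size of the misspecification.

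The argument in the source splits the statistic into nine terms. It calls on four results of Hall (1984), a projection lemma for U-statistics, and an expansion of Hong and White that requires $nh^4/\log n\to\infty$. Three choices shorten the work here.

1. I expand once, around the mean of the kernel estimate, so that no bias terms have to be followed through the proof.
2. I bound the variance of the remainder by deleting one observation. This covers all bandwidths, whereas the usual bound on its absolute value needs $nh^2\to\infty$.
3. I treat the linear and quadratic terms together, through one differential equation for their characteristic function.

Beyond elementary probability, the proof of Theorem B uses only the inequalities of Rosenthal and of Efron and Stein.

Two strands of earlier work are closest. The first concerns global errors of density estimates. Bickel and Rosenblatt (1973), Hall (1984) and Fan (1994) treat quadratic distances, and centering the estimate at its mean goes back to the first of these. Berlinet, Györfi and van der Meulen (1997) treat relative entropy for histogram-based estimates. Hong and White (2005) treat kernel entropy measures of serial dependence. Berlinet (1999) surveys the usual tools: strong approximation, martingales and Poissonization.

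The second strand concerns U-statistics whose kernels vary with $n$. Lemma 1 below is not new as a result. Limit theorems of that kind are in Hall (1984) and Jammalamadaka and Janson (1986), and are obtained by Stein's method in Döbler and Peccati (2019) and Liu (2026). My direct proof uses the characteristic-function form of Stein's (1972) method, due to Tikhomirov (1980), together with Hall's auxiliary kernel. Discarding a remainder by the Efron–Stein inequality is also a familiar device.

Section 2 defines the statistic, Section 3 states the results and Section 4 concludes. The Appendix contains the proofs. "The source" always means the September 2003 text; I make no claim about the later version, D'Amico (2005).

## 2 Description of the statistic

Let $X,X_1,\dots,X_n$ have density $g$ on $S=[0,L]$. Integrals of densities are over $S$, since the source's decomposition involves $\log g$. Integrals of $K$ and $K*K$ are over $\mathbb R$. Put $K_h(u)=K(u/h)/h$ and

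$$\hat f(x)=\frac1n\sum_{i=1}^n k(x,X_i),\qquad g_h(x)=E\hat f(x).$$

The *ordinary* estimate, used in the source, has $k(x,y)=K_h(x-y)$. The proof also covers the *reflected* estimate (Schuster, 1985), for which

$$k(x,y)=K_h(x-y)+K_h(x+y)+K_h(x+y-2L).$$

Given a model $\{f_\theta:\theta\in\Theta\}$, write $M_p(\theta)=\int p\log f_\theta$. Let $\theta^*$, $\theta_h$ and $\hat\theta$ maximize $M_p$ for $p=g$, $g_h$ and $\hat f$, respectively. Equations (17)–(19) of the source define

$$\widehat{KI}=\int\hat f\log\frac{\hat f}{f_{\hat\theta}},\qquad \widehat{KI}_{12}=\int\hat f\Big(\frac{\hat f}{g}-1\Big)^2,\qquad \widehat{KI}_{22}=\int\hat f\log\frac{f_{\theta^*}}{g}. \tag{2}$$

For a fixed $a\ge0$, I study

$$T_n=\widehat{KI}+a\,\widehat{KI}_{12}+\widehat{KI}_{22}.$$

The statistic in (1) is the case $a=\frac12$.

The source also uses two substitutes for integration against $\hat f$. One is the *sample average* over the $X_i$, treated in Section 3.3. The other is a *weighted sum* over the $X_i$, with weights proportional to $\hat f(X_i)$. Its population counterpart integrates against $g^2$, so it is not a Kullback–Leibler distance, and I prove no limit theorem for it. The counterexample covers all three versions.

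## 3 Asymptotic results

The assumptions keep the numbering of the source.

**A1.** The $X_i$ are i.i.d. with support $S=[0,L]$. On $S$, the density $g$ is bounded away from zero and has a Lipschitz second derivative.

**A2.** $K$ is a bounded symmetric probability density with $\int u^2K(u)\,du<\infty$. The bandwidth satisfies $h\to0$ and $nh\to\infty$.

**A4.** $\Theta$ is a compact convex subset of a Euclidean space. The function $\log f_\theta(x)$ is measurable in $x$ and continuous in $\theta$, and $|\log f_\theta|\le b$ for some $b$ with $\int bg<\infty$. The maximizer $\theta^*$ is unique and interior.

**A5.** The function $\log f_\theta$ is twice continuously differentiable in $\theta$, with $|\nabla\log f_\theta|^2\le b$ and $\|\nabla^2\log f_\theta\|\le b$. The matrix $\nabla^2M_g(\theta^*)$ is nonsingular.

Two points differ from the printed text. First, I take its compact support to be an interval. Second, A5 is the standard condition of White (1982), to which the source appeals. The matrices printed there carry extra factors of $g$, which belong to the weighted sum.

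The source makes two more assumptions. A3 asks informally for a kernel with negligible tail effects, and A6 asks that $\widehat{KI}_{22}\simeq\alpha h^{1/2}\widehat{KI}_{12}$. The theorems below need neither.

### 3.1 Failure of the printed statement

Let $\mathcal D_L$ be the design in which $g$ is uniform on $[0,L]$ and $f_\theta(x)\propto e^{\theta x/L}$ on $[0,L]$, with $|\theta|\le1$. It satisfies A1, A4 and A5, both as above and as printed. Since $\theta^*=0$ and $f_0=g$, it also satisfies A6 exactly, with $\alpha=0$.

**THEOREM A (Counterexample).** *Let $K$ and $h$ satisfy A2, with $nh^5\to0$. Then (1) fails for at least one of the designs $\mathcal D_L$ with bandwidth $Lh$, where $L\in\{\frac14,1,4\}$. This holds whether the terms are formed as integrals, sample averages or weighted sums.*

The proof is in Appendix 5.1. Since $K$ is arbitrary, no choice of kernel under A3 avoids the conclusion.

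### 3.2 Asymptotic distribution of KI

Define

$$\Phi(t)=t\log t+a\,t(t-1)^2,\qquad d=\log\frac{f_{\theta_h}}{f_{\theta^*}},\qquad v=\Phi'(g_h/g)-d.$$

Adding the terms in (2) gives the exact identity

$$T_n=J_n-\big[M_{\hat f}(\hat\theta)-M_{\hat f}(\theta_h)\big],\qquad J_n=\int\big[g\,\Phi(\hat f/g)-\hat f d\big]. \tag{3}$$

The bracket subtracted from $J_n$ is the effect of estimating the parameter, and it is $O_p(1/n)$. The fluctuations of $J_n$ come from the terms linear and quadratic in $\hat f-g_h$. Each contributes one term to the variance.

**THEOREM B (Asymptotic normality).** *Assume A1, A2, A4 and A5. For the ordinary or the reflected estimate,*

$$\frac{T_n-\mu_n}{s_n}\to^d N(0,1),\qquad \mu_n=EJ_n,\qquad s_n^2=\frac{\tau_n^2}{n}+\frac{\sigma_a^2}{n^2h},$$

*where*

$$\tau_n^2=\operatorname{Var}\int v(x)k(x,X)\,dx,\qquad \sigma_a^2=\frac{(1+2a)^2L}{2}\int(K*K)^2.$$

The proof is in Appendix 5.2.

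The source uses A6 in the form $nh^{1/2}\widehat{KI}_{22}\to^p\kappa$, for a constant $\kappa$. Under that additional assumption, the case $a=0$ gives the limit of the distance itself:

$$\frac{\widehat{KI}-\mu_n+\kappa/(nh^{1/2})}{s_n}\to^dN(0,1).$$

The next result evaluates the centering and gives conditions under which the rate in (1) is right.

**COROLLARY.** *Under the assumptions of Theorem B:*

*(i) With $\beta_h=\int[g\Phi(g_h/g)-g_hd]$, which is $O(h)$,*

$$\mu_n=\beta_h+\frac{(1+2a)L}{2nh}\int K^2+O\Big(\frac1n+\frac1{(nh)^2}\Big).$$

*The error term is $o(s_n)$ if $nh^{3/2}\to\infty$.*

*(ii) The limit $nh^{1/2}(T_n-\mu_n)\to^dN(0,\sigma_a^2)$ holds in each of these cases:*

- *either estimate is used and $nh^2\to0$;*
- *the reflected estimate is used and $nh^4\to0$;*
- *the reflected estimate is used, $g'(0)=g'(L)=0$ and $nh^5\to0$.*

*(iii) Take the design $\mathcal D_1$, the ordinary estimate and $a=\frac12$. If $nh^2\to0$, then $nh^{1/2}T_n\to^p+\infty$. If $nh^2\to\infty$, there are no constants $c_n$ for which $nh^{1/2}(T_n-c_n)$ is bounded in probability.*

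The proof is in Appendix 5.3. Part (iii) shows that, for the statistic (2), changing $\sigma^2$ alone would not repair (1).

### 3.3 The sample-average version

Replace each integral against $\hat f$ in (2) by an average over the $X_i$. At $X_i$, use the leave-one-out estimate

$$\hat f_{-i}(X_i)=\frac1{n-1}\sum_{j\ne i}k(X_i,X_j).$$

The estimator $\hat\theta$ is now the quasi-maximum likelihood estimator. Call the resulting statistic $\bar T_n$, with $a=\frac12$.

**THEOREM C.** *Assume A1, A2, A4 and A5, and use the reflected estimate. Suppose also that $g'(0)=g'(L)=0$, $\int|u|^5K(u)\,du<\infty$, $nh^2\to\infty$ and $nh^5\to0$. Then*

$$nh^{1/2}\,\bar T_n\to^dN\Big(0,\;2L\int K^2\Big).$$

The proof is in Appendix 5.4. Here $\frac12\widehat{KI}_{12}$ cancels the quadratic term of the logarithm, so $K*K$ does not enter the variance.

## 4 Conclusions

Under A1, A2, A4 and A5, the statistic in (1) is asymptotically normal once it is centered and scaled as in Theorem B. The variance depends on the length of the support, and without a boundary correction the linear term can dominate. Model weights computed from the variance in (1) therefore lack the asymptotic justification given for them. The results say nothing about how well those weights predict.

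## 5 Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or on the points of $S$.

### 5.1 Proof of Theorem A

By Plancherel's identity, $\sigma^2=\pi^{-1}\int\hat K^2(1-\hat K^2)$, where $\hat K$ is the characteristic function of $K$. This is positive, because $\hat K$ is real and continuous, $\hat K(0)=1$, and $|\hat K(t)|<1$ for $t\ne0$.

Generate all three designs from one uniform sample on $[0,1]$ by multiplying it by $L$. At corresponding points, $\hat f$, $g$ and $f_\theta$ are all divided by $L$. Their ratios are therefore unchanged, and so are the integrals and sample averages. Weighted sums are divided by $L$. In every case $\hat\theta$ is unchanged.

The left side of (1) thus has the form

$$W_L=L^{1/2}Y_n+L^{-1/2}Y_n',$$

where $Y_n$ and $Y_n'$ do not depend on $L$. Hence $W_4+W_{1/4}=\frac52W_1$. If all three converged to $N(0,\sigma^2)$, they would converge jointly along a subsequence. The triangle inequality in $L^2$, applied to the limit, would give $\frac52\sigma\le2\sigma$. This is impossible. ∎

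### 5.2 Proof of Theorem B

I use two standard inequalities.

- *Rosenthal (1970).* For i.i.d. centered $\xi_i$ and $p\ge2$, $E|\sum_{i\le n}\xi_i|^p\le C_p[(nE\xi_1^2)^{p/2}+nE|\xi_1|^p]$.
- *Efron and Stein (1981), Steele (1986).* If $R$ and $R_i$ are square-integrable functions of independent $X_1,\dots,X_n$, and $R_i$ does not involve $X_i$, then $\operatorname{Var}R\le\sum_iE(R-R_i)^2$.

**LEMMA 1.** *Let $h\to0$ and $nh\to\infty$. Let $\ell(y)$ and a symmetric $H(y,z)$ depend on $n$, with $E\ell(X)=0$ and $EH(y,X)=0$ for all $y$. Suppose that*

$$|\ell|\le C,\qquad |H|\le C/h,\qquad \sup_yE|H(y,X)|\le C,\qquad EH(X_1,X_2)^2\ge c/h.$$

*Then $U=n^{-1}\sum_i\ell(X_i)+n^{-2}\sum_{i<j}H(X_i,X_j)$ satisfies $U/\sqrt{\operatorname{Var}U}\to^dN(0,1)$.*

*Proof.* The summands are uncorrelated, so

$$s^2:=\operatorname{Var}U=\frac{E\ell^2}{n}+\frac{n-1}{2n^3}EH^2\ge\frac c{n^2h}. \tag{4}$$

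Put

$$W=\frac Us,\qquad A=\frac{\ell(X_1)}{ns},\qquad B=\frac1{n^2s}\sum_{j\ge2}H(X_1,X_j).$$

Let $E_1$ integrate over $X_1$ alone. Then $E_1A=E_1B=0$, and $W'=W-A-B$ does not involve $X_1$. Symmetry, followed by a first-order expansion of $e^{it(A+B)}$, gives

$$E[We^{itW}]=nE\big[(A+\tfrac12B)e^{itW}\big]=it\,E[Ve^{itW'}]+O\big(t^2nE(|A|+|B|)^3\big), \tag{5}$$

where

$$V=nEA^2+\tfrac32\,nE_1[AB]+\tfrac12\,nE_1B^2.$$

By (4), $EV=nEA^2+\frac n2EB^2=1$.

The error in (5) tends to zero. Indeed, $nE|A|^3\le\sup|A|\le Ch^{1/2}$. Also, $E|H(y,X)|^p\le Ch^{1-p}$, so conditioning on $X_1$ gives

$$EB^4\le\frac{Ch^2}{n^4}\Big(\frac n{h^3}+\frac{n^2}{h^2}\Big)\le\frac C{n^2}.$$

Hence $nE|B|^3\le Cn^{-1/2}$.

Next, $\operatorname{Var}V\to0$. The variable $nE_1[AB]$ is $(ns)^{-1}$ times a sum of the independent centered terms $E_1[AH(X_1,X_j)]$. By Cauchy–Schwarz, the square of each term is at most $E_1|H|\cdot E_1[A^2|H|]$, whose mean is at most $CEA^2\le C/n$. Thus $\operatorname{Var}(nE_1[AB])\le Ch$.

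For the last part of $V$, put $G(y,z)=E[H(X,y)H(X,z)]$, so that

$$nE_1B^2=\frac1{n^3s^2}\sum_{j,l\ge2}G(X_j,X_l).$$

The kernel $G$ inherits from $H$ the properties $EG(y,X)=0$, $|G|\le C/h$ and $E|G(y,X)|\le C$. Separating diagonal and off-diagonal terms,

$$\operatorname{Var}(nE_1B^2)\le\frac{Ch^2}{n^2}\Big(\frac n{h^2}+\frac{n^2}h\Big)\to0.$$

So $V\to1$ in $L^2$, and moreover $E(W-W')^2\le2/n$. By (5), $\psi(t)=Ee^{itW}$ satisfies $\psi'(t)=-t\psi(t)+o(1)$, uniformly on bounded intervals. Integrating the derivative of $e^{t^2/2}\psi(t)$ yields $\psi(t)\to e^{-t^2/2}$. ∎

**Kernel bounds.** Both choices of $k$ are symmetric and satisfy

$$K_h(x-y)\le k(x,y)\le \frac Ch,\qquad m(y):=\int k(x,y)\,dx\le1,\qquad\int\sqrt{k(x,y)}\,dx\le C\sqrt h. \tag{6}$$

For the reflected estimate, $m(y)$ is the integral of $K_h$ over $[-L-y,\,2L-y]$. The last bound holds because $(\int\sqrt K)^2\le\pi\int(1+u^2)K(u)\,du$.

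Let $e(x)=1-\int K_h(x-y)\,dy$ be the mass lost at the boundary. Then $e\le\frac23$, $\int e\le Ch$, and $e\to0$ locally uniformly on $(0,L)$. By (6), $\int[k(x,y)-K_h(x-y)]\,dy\le e(x)$. Since $g$ is Lipschitz, it follows that

$$c\le g_h\le C,\qquad |g_h-g|\le C(h+e),\qquad\|g_h-g\|_1+\|g_h-g\|_2^2\le Ch. \tag{7}$$

Put $\varepsilon=\hat f-g_h$. As $Ek(x,X)^p\le Ch^{1-p}$, Rosenthal's inequality gives

$$E\varepsilon(x)^6\le C(nh)^{-3}. \tag{8}$$

**Step 1: the estimated parameter.** The difference $M_p-M_g$ and its Hessian are bounded, uniformly in $\theta$, by $\int|p-g|\,b$. By (7), (8) and dominated convergence, this bound tends to zero for $p=g_h$, and in mean for $p=\hat f$. Hence $\theta_h\to\theta^*$ and $\hat\theta\to^p\theta^*$.

By A4 and A5, $\nabla^2M_g$ is continuous and is negative definite at $\theta^*$. So, with probability tending to one, a fixed ball around $\theta^*$ contains the maximizer $\theta_p$ of $M_p$, and $\nabla^2M_p\le-cI$ on that ball. For $\theta$ in the ball,

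$$0\le M_p(\theta_p)-M_p(\theta)\le|\nabla M_p(\theta)|\,|\theta_p-\theta|-\tfrac c2|\theta_p-\theta|^2,$$

and therefore

$$|\theta_p-\theta|\le C|\nabla M_p(\theta)|,\qquad0\le M_p(\theta_p)-M_p(\theta)\le C|\nabla M_p(\theta)|^2. \tag{9}$$

Take $p=\hat f$ and $\theta=\theta_h$. The gradient is the average of the i.i.d. vectors $\int k(x,X_i)\nabla\log f_{\theta_h}(x)\,dx$. Their mean is $\nabla M_{g_h}(\theta_h)=0$, and their second moment is at most $\int g_hb\le C$. By (3) and (9),

$$T_n=J_n+O_p(1/n)=J_n+o_p(s_n).$$

Now take $p=g_h$ and $\theta=\theta^*$. The gradient is $\int(g_h-g)\nabla\log f_{\theta^*}$, and $|d|\le|\theta_h-\theta^*|\sqrt b$. Cauchy–Schwarz and (9) give

$$\|d\|_2\le C\|g_h-g\|_2,\qquad0\le\int g_hd\le C\|g_h-g\|_2^2. \tag{10}$$

**Step 2: the remainder.** Let $r(x,t)$ be the remainder in the second-order Taylor expansion of $t\mapsto g(x)\Phi(t/g(x))$ at $g_h(x)$. With the uniformly bounded weight $w=\Phi''(g_h/g)/g$,

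$$J_n=\beta_h+\int v\varepsilon+\frac12\int w\varepsilon^2+R,\qquad R=\int r(x,\hat f(x))\,dx. \tag{11}$$

Direct differentiation gives

$$\partial_tr=\log\frac t{g_h}-\frac{t-g_h}{g_h}+\frac{3a(t-g_h)^2}{g^2}.$$

For $t\ge0$ and $0\le\delta\le1$, this implies

$$|r(x,t+\delta)-r(x,t)|\le C\big[\delta(t-g_h)^2+\delta^3+\sqrt\delta\,|t-g_h|^3\big]. \tag{12}$$

Indeed, if $t\ge g_h/2$, integrate the bound $|\partial_tr|\le C(t-g_h)^2$, which holds on that range. If $t<g_h/2$, then $|t-g_h|\ge c$. In that case the left side is at most $C\sqrt\delta$ by Cauchy–Schwarz, because $\log^2t$ is integrable at zero.

Apply (12) with $\delta(x)=k(x,X_1)/n$ and $t(x)=\hat f(x)-\delta(x)$. By (6),

$$\delta\le \frac C{nh},\qquad\int\delta\le\frac1n,\qquad\int\sqrt\delta\le C\sqrt{h/n}.$$

The function $t$ is independent of $X_1$, and $t-g_h=\varepsilon-\delta$ also satisfies (8). Put $R_1=\int r(x,t(x))\,dx$. Minkowski's inequality, conditionally on $X_1$, gives

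$$\big(E(R-R_1)^2\big)^{1/2}\le C\Big[\frac1n\cdot\frac1{nh}+\sqrt{\frac hn}\cdot\frac1{(nh)^{3/2}}\Big]\le\frac C{n^2h}.$$

By symmetry and the Efron–Stein inequality, $\operatorname{Var}R\le C/(n^3h^2)$. This is $o(s_n^2)$ because $nh\to\infty$.

**Step 3: the linear and quadratic terms.** Define

$$\ell(y)=\int v(x)[k(x,y)-g_h(x)]\,dx,$$

$$H(y,z)=\int w(x)[k(x,y)-g_h(x)][k(x,z)-g_h(x)]\,dx.$$

With $U$ as in Lemma 1,

$$\int v\varepsilon+\frac12\int w\varepsilon^2=U+\frac1{2n^2}\sum_iH(X_i,X_i). \tag{13}$$

Both $\ell$ and $H$ are centered as the lemma requires. By (6), (7) and (10), $|\ell|\le C+Ch^{-1/2}\|d\|_2\le C$. The factor $|k(x,y)-g_h(x)|$ is at most $C/h$, and its integral in either variable is at most $C$. Hence $|H|\le C/h$ and $E|H(y,X)|\le C$. In particular, the last term in (13) has variance at most $C/(n^3h^2)=o(s_n^2)$.

It remains to evaluate

$$EH^2=\iint w(x)w(x')\gamma(x,x')^2\,dx\,dx',\qquad\gamma(x,x')=\operatorname{Cov}\big(k(x,X),k(x',X)\big).$$

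Let $\rho(x,x')=E[K_h(x-X)K_h(x'-X)]$. Then $\gamma=\rho+\rho_1-g_h(x)g_h(x')$, where $0\le\rho_1\le C/h$ and $\iint\rho_1\le2\int eg\le Ch$. Thus $\iint(\gamma-\rho)^2\le C$.

Extend $g$ by zero outside $S$. For $0<x<L$,

$$h\rho(x,x+hz)=\int K(u)K(u+z)g(x-hu)\,du\to g(x)\,(K*K)(z).$$

The left side is at most $C(K*K)(z)$, which is square integrable. Also, $w\to(1+2a)/g$ locally uniformly on $(0,L)$. Substituting $x'=x+hz$, dominated convergence gives

$$hEH^2\to(1+2a)^2L\int(K*K)^2=2\sigma_a^2.$$

Lemma 1 therefore applies, and $\operatorname{Var}U/s_n^2\to1$ by (4). The three steps show that $T_n-\mu_n=U+o_p(s_n)$, which proves the theorem. ∎

### 5.3 Proof of the Corollary

(i) The bound $\beta_h=O(h)$ follows from $\Phi(1)=0$, (7) and (10). Taking expectations in (11),

$$\mu_n=\beta_h+\frac1{2n}\int w(x)\gamma(x,x)\,dx+ER.$$

As in (7), $h\gamma(x,x)=g(x)\int K^2+O(h+e(x))$ and $w=(1+2a)/g+O(h+e)$. Since $\int e\le Ch$, the middle term has the stated value up to $O(1/n)$.

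Uniformly in $t\ge0$, $r(x,t)$ is a bounded multiple of $(t-g_h)^3$, with coefficient depending only on $x$ and $n$, plus $O((t-g_h)^4)$. This follows from Taylor's theorem for $t\ge g_h/2$, and from boundedness for $t<g_h/2$. Both $|E\varepsilon^3|$ and $E\varepsilon^4$ are $O((nh)^{-2})$, so $ER$ is too.

(ii) It suffices to show that $nh\tau_n^2\to0$. Write

$$\int v(x)k(x,y)\,dx-1=\int(v(x)-1)k(x,y)\,dx-(1-m(y)).$$

Since $\Phi'(1)=1$, (6) and (10) give

$$\tau_n\le C\big(\|g_h-g\|_2+\|1-m\|_2\big).$$

Thus $\tau_n^2=O(h)$ for either estimate, which settles the first case.

For the reflected estimate, $1-m\le\int_{|u|>L/h}K\le Ch^2$. Extend $g$ to $[-L,2L]$ by reflection and by zero beyond, and call the extension $\tilde g$. Then

$$g_h(x)-g(x)=\frac12\int K(u)D(x,hu)\,du,\qquad D(x,z)=\tilde g(x+z)+\tilde g(x-z)-2g(x).$$

We always have $|D|\le C|z|$, and $|D|\le Cz^2$ unless $x$ is within $|z|$ of an endpoint. Hence $\|D(\cdot,z)\|_2\le C(z^2+|z|^{3/2})$, and Minkowski's inequality gives $\tau_n^2=O(h^3)$.

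If $g'(0)=g'(L)=0$, then $\tilde g'$ is Lipschitz on $[-L,2L]$, so $|D|\le Cz^2$ everywhere. In that case

$$\sup_S|g_h-g|\le Ch^2 \tag{14}$$

and $\tau_n^2=O(h^4)$.

(iii) If $nh^2\to0$, part (i) gives $\mu_n\sim(nh)^{-1}\int K^2$. Then $nh^{1/2}\mu_n\to\infty$, and part (ii) proves the first claim.

For the second claim, $g_h=m$ is symmetric about $\frac12$. Therefore $M_{g_h}=(\int m)M_g$, so $\theta_h=0$ and $d=0$. Since $\Phi''(t)=1/t+3t-2>0$, we have $v=\Phi'(m)\le1$. Consequently

$$\int v(x)k(x,y)\,dx\le m(y)\le\tfrac34\qquad\text{for }0\le y\le \frac h{4\sup K}.$$

The mean of the left side over $y\in S$ is $\int vg_h$, which tends to one. Hence $\tau_n^2\ge ch$, and $nh^{1/2}s_n\to\infty$ when $nh^2\to\infty$. Theorem B completes the proof. ∎

### 5.4 Proof of Theorem C

Put $Z_i=\hat f_{-i}(X_i)/g(X_i)-1$. Then

$$\bar T_n=\frac1n\sum_i\Big[\log(1+Z_i)+\tfrac12Z_i^2\Big]-\frac1n\sum_i\log\frac{f_{\hat\theta}(X_i)}{f_{\theta^*}(X_i)}.$$

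Averages of i.i.d. functions that are continuous on a compact parameter set and have an integrable envelope converge uniformly to their means (Jennrich, 1969). So (9) applies to the average log-likelihood at $\theta=\theta^*$, and the last term is $O_p(1/n)$.

By (8), (14) and $nh^5\to0$, we have $EZ_i^4\le C(nh)^{-2}$. Thus

$$P\big(\max_i|Z_i|>\tfrac12\big)\le C/(nh^2)\to0.$$

For $|z|\le\frac12$, $|\log(1+z)+\frac12z^2-z|\le|z|^3$. Since $nh^{1/2}E|Z_i|^3\le C(nh^2)^{-1/2}\to0$, we may replace $\bar T_n$ by $n^{-1}\sum_iZ_i$.

Define

$$q(y,z)=k(y,z)\Big(\frac1{g(y)}+\frac1{g(z)}\Big),\qquad q_1(y)=Eq(y,X)=\frac{g_h(y)}{g(y)}+m(y).$$

Let $q_0=Eq_1(X)=2\int mg$ and $H(y,z)=q(y,z)-q_1(y)-q_1(z)+q_0$. Then

$$\frac1n\sum_iZ_i=\frac1{n(n-1)}\sum_{i<j}H(X_i,X_j)+\frac1n\sum_i\big(q_1(X_i)-q_0\big)+\Big(\frac{q_0}2-1\Big).$$

Since $q_1=2+O(h^2)$, the second term is $O_p(h^2/\sqrt n)$. The third is at most $\int_{|u|>L/h}K=O(h^5)$ in absolute value. Both vanish after multiplication by $nh^{1/2}$.

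Finally, $|H|\le C/h$, $E|H(y,X)|\le C$, and $H-q$ is bounded. Also, $h\iint[k(y,z)^2-K_h(y-z)^2]\,dy\,dz\le C\int e\to0$. Therefore

$$hEH^2=h\iint K_h(y-z)^2\,\frac{(g(y)+g(z))^2}{g(y)g(z)}\,dy\,dz+o(1)\to4L\int K^2.$$

Lemma 1 with $\ell=0$, together with (4), gives the result. ∎
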